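# Exact limits of nonstrict Lyapunov conditions for exponential mean square stability of discrete-time systems with Markovian delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines in which modes of a bounded Markovian delay a Lyapunov functional must decrease strictly in order to prove exponential mean square stability. The functional is bounded below by the last $h+1$ samples. It dissipates the current sample in a set $A$ of modes and is only nonincreasing in mean in the others. We prove that these conditions are valid for all nonlinear systems if and only if a finite game on the delay digraph has no winning position. Otherwise we construct a smooth planar counterexample. For $h=0$ and one delay in $\{0,\dots,\Delta\}$ whose possible increments are $0,\pm1$, the least number of dissipative modes is exactly $\lceil\Delta/3\rceil$. On the same chain, one mode suffices if the dynamics is globally Lipschitz. With $\Delta$ written in unary, validity is decidable in polynomial time for $h\le1$ and is EXPTIME-complete for every fixed $h\ge2$.

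## I. INTRODUCTION

This paper asks how far the Lyapunov conditions for nonlinear discrete-time systems with Markovian delays can be weakened. Lyapunov characterizations of stability are given in [2] for arbitrary bounded delays and in [3] for delays constrained by a digraph. Mean square stability of Markov jump systems is treated in [4] for linear dynamics and in [5], [6] for nonlinear dynamics.

Impicciatore, Grifa, Pepe and D'Innocenzo [1] join these two lines of work. They obtain exponential mean square stability from a functional whose lower bound and dissipation involve only the current sample. As in [5], [6], strict dissipation is required in every mode.

Nonstrict Lyapunov functions are usually supplemented with further information on the given system. Examples are weak detectability [7], a strict decrease after finitely many steps [8], and Matrosov functions [9]. Here no such information is assumed, and we ask when the delay chain alone makes up for the missing strict inequalities.

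The closest result of this kind that we know is due to Jungers, Ahmadi, Parrilo and Roozbehani [10], from whom we borrow the form of the question. For linear systems under arbitrary switching, they show that a set of quadratic Lyapunov inequalities proves stability exactly when its graph is path-complete. They also show that this is PSPACE-complete to recognize. Their setting has neither delays nor expectations.

Our contribution is an exact answer for the class of systems of [1]. We characterize the valid sets of dissipative modes and give a counterexample for every other set. We then obtain two lower bounds. For delays of bounded variation, the number of dissipative modes must grow linearly with the maximum delay. Also, once the lower bound of the functional involves three samples, no polynomial-time test of validity exists. The first bound disappears for globally Lipschitz dynamics. Restrictions on the dynamics also appear in continuous-time results on pointwise dissipation [11].

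Section II introduces the systems and the relaxed conditions. Section III states the results, Section IV illustrates them, and Section V concludes. All proofs are in the Appendix.

### A. Notation and basic definitions

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_A$ for the indicator of $A$. Given integers $\Delta,n\ge1$, let $\mathcal C$ be the space of maps $\phi:\{-\Delta,\dots,0\}\to\mathbb R^n$, with $\|\phi\|_\infty=\max_\theta\|\phi(-\theta)\|$. The history $x_k\in\mathcal C$ of a sequence $x$ is given by $x_k(-\theta)=x(k-\theta)$. For $S\subset\{0,\dots,\Delta\}$ we put
$$\sigma S=\{\theta+1:\theta\in S,\ \theta<\Delta\}.$$
EMSS means exponentially mean square stable.

## II. SYSTEMS WITH MARKOVIAN DELAYS AND NONSTRICT CONDITIONS

As in [1], consider the system $\Sigma$ given by
$$x(k+1)=f\big(x(k),x(k-d^1(k)),\dots,x(k-d^r(k))\big),\qquad x_0=\phi\in\mathcal C, \tag{1}$$
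where $f:\mathbb R^{n(r+1)}\to\mathbb R^n$ and $f(0)=0$. No regularity of $f$ is assumed. We abbreviate (1) as $x_{k+1}=F(x_k,d(k))$.

The delay vector $d(k)$ is a Markov chain on a set $D\subset\{0,\dots,\Delta\}^r$ of *modes*, with transition matrix $P=[p_{ij}]$. Let $p$ be the least positive entry of $P$. We call $j$ a *successor* of $i$ if $p_{ij}>0$, and this relation defines the delay digraph. A *walk of length $k$* is a sequence $i_0\dots i_k$ in which each mode is a successor of the previous one. In mode $i=(i^1,\dots,i^r)$, the map $f$ reads the samples whose ages belong to
$$R(i)=\{0,i^1,\dots,i^r\}.$$

**Definition 1.** $\Sigma$ is *EMSS* if there are $M\ge1$ and $\zeta\in(0,1)$ such that $\mathbb E\|x(k)\|^2\le M\zeta^k\|\phi\|_\infty^2$ for all $k\ge0$, all $\phi\in\mathcal C$ and all initial modes.

For $V:\mathcal C\times D\to[0,\infty)$, let
$$\mathcal LV(\phi,i)=\sum_jp_{ij}V(F(\phi,i),j)-V(\phi,i).$$
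Given $h\in\{0,\dots,\Delta\}$ and $A\subset D$, we consider the following conditions. They are required for some $\alpha_1,\alpha_2,\alpha_3>0$ and all $(\phi,i)$.

- **(i)** $\alpha_1\max_{0\le\theta\le h}\|\phi(-\theta)\|^2\le V(\phi,i)\le\alpha_2\|\phi\|_\infty^2$.
- **(ii)** $\mathcal LV(\phi,i)\le-\alpha_3\mathbf 1_A(i)\|\phi(0)\|^2$.

**Definition 2.** The pair $(h,A)$ is *valid* for the given chain if, for every $n$ and every $f$, the existence of $V$ satisfying (i) and (ii) implies that $\Sigma$ is EMSS.

Theorem 1 of [1] says that $(0,D)$ is valid. Dropping strictness in a single mode can already destroy this.

**Example 1.** Let $D=\{0,2\}$, $p_{00}=p_{02}=1/2$ and $p_{20}=1$. This chain is irreducible and aperiodic. Consider
$$x(k+1)=2\big(x(k)-x(k-d(k))\big),$$
$$V(\phi,0)=\phi(0)^2+2\phi(-1)^2,\qquad V(\phi,2)=3\phi(0)^2+4(\phi(0)-\phi(-2))^2.$$
Substitution gives $\mathcal LV(\phi,0)=0$ and $\mathcal LV(\phi,2)=-\phi(0)^2$. So (i) and (ii) hold with $h=0$ and $A=\{2\}$.

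However, mode 2 is always preceded by mode 0, which produces a zero sample. If $d(0)=0$, nothing is ever dissipated and $\mathbb EV(x_k,d(k))$ is constant. Hence the system is not EMSS.

The following game describes when nonzero samples can avoid dissipation in this way. Call a mode *closed* if it has a successor in $A$, and *open* otherwise.

**Definition 3.** The *evasion game* is played by System and Network on positions $(S,i)$, where $S\subset\{0,\dots,\Delta\}$ and $i\in D$. Each step has two parts.

1. System either *waits*, setting $S'=\sigma S$, or *writes*, setting $S'=\sigma S\cup\{0\}$. Writing is allowed only if $i$ is open and $S\cap R(i)\ne\emptyset$.
2. A successor $j$ of $i$ is chosen. Network chooses it if $S'$ meets $\{0,\dots,h\}$, and System chooses it otherwise.

The next position is $(S',j)$. System wins if the set never becomes empty, or equivalently if it writes infinitely often.

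Let $W_0$ consist of the positions with $S\neq\emptyset$. Let $W_{m+1}$ consist of the positions from which System can force the next position into $W_m$. These finite sets decrease, and $W=\bigcap_mW_m$ is the set of positions from which System wins.

**Remark 1.** The set $S$ lists the ages of the samples that are not negligible. A sample produced in a closed mode is dissipated with positive probability, which explains the rule for writing. While a sample has age at most $h$, condition (i) keeps $V$ large whichever mode comes next. Afterwards the expectation of $V$ may be concentrated on a single favourable continuation. This is why the choice of the mode passes to System.

## III. MAIN RESULTS

We first characterize the valid pairs.

**Theorem 1.** *The pair $(h,A)$ is valid if and only if $W=\emptyset$. If $W\ne\emptyset$, there is a system (1) with $n=2$, and with $f$ of class $C^\infty$ and of linear growth, that is not EMSS although a locally Lipschitz $V$ satisfies (i) and (ii).*

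*Proof.* See Appendix B.

**Remark 2.** Validity depends on $P$ only through its digraph. For $A=D$ all modes are closed, and we recover [1, Theorem 1]. Every valid pair gives a condition that is also necessary for stability. Indeed, if $\Sigma$ is EMSS, the usual functional $\mathbb E\sum_{k\ge0}\|x_k\|_\infty^2$ satisfies (i) and (ii).

For delays of bounded variation the game can be solved explicitly.

**Theorem 2.** *Let $r=1$ and $D=\{0,\dots,\Delta\}$. Suppose that $p_{ij}>0$ exactly when $|i-j|\le\nu$, where $\nu\ge1$ is an integer, and that $\Delta>(\nu+2)h$. Then $(h,A)$ is valid if and only if each of the modes $2h+1,\dots,\Delta$ is within distance $\nu$ of $A$. The least cardinality of a valid $A$ is therefore*
$$\left\lceil\frac{\Delta-2h}{2\nu+1}\right\rceil .$$

*Proof.* See Appendix C.

The next result shows that the counterexamples in Theorem 1 cannot in general be globally Lipschitz.

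**Theorem 3.** *Let $r=1$, let $P$ be irreducible, and let $\Delta\in D$ with $p_{\Delta\Delta}>0$. Assume that $\|f(y,z)-f(0,z)\|\le\Lambda\|y\|$ for some $\Lambda$ and all $y,z$. If (i) and (ii) hold with $h=0$ and $A=\{\Delta\}$, then $\Sigma$ is EMSS.*

*Proof.* See Appendix D.

By Example 1, the hypothesis $p_{\Delta\Delta}>0$ cannot be omitted, even for linear $f$.

Finally, we consider the problem of deciding validity. Its input consists of $\Delta$ in unary, the set $D$, the digraph and $A$.

**Theorem 4.**

a) *The pair $(0,A)$ is invalid if and only if there is a nonempty set $Z$ of open modes with the following property. From every successor of every mode of $Z$, there is a walk of some length $\theta\ge0$ to a mode $i'\in Z$ with $\theta\in R(i')$.*

b) *For $h\le1$, validity is decidable in polynomial time.*

c) *For every fixed $h\ge2$, deciding validity is EXPTIME-complete, even for $r=1$ and irreducible $P$.*

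*Proof.* See Appendix E.

**Remark 3.** Since $\mathrm P\ne\mathrm{EXPTIME}$, part c) excludes a polynomial-time criterion for $h\ge2$ without any unproved complexity assumption.

## IV. EXAMPLE

Take the chain of Theorem 2 with $\Delta=30$ and $\nu=1$, and let $h=0$. The theorem of [1] asks for strict dissipation in all 31 modes. By Theorem 2, the ten modes $2,5,\dots,29$ suffice for every $f$, and no nine modes do. By Theorem 3, mode 30 alone suffices for globally Lipschitz $f$, including the saturated map studied in [1].

In time-stamped networks the gain may depend on the delay, so that $f$ in (1) becomes $f_{d(k)}$. The sufficiency proof of Theorem 1 applies unchanged to this larger class. There, for $h=0$, the lower bound of Theorem 2 already holds for scalar linear systems and quadratic functionals.

To see this, let $q\ge1$ be an open mode and consider
$$x(k+1)=\gamma\,\mathbf 1_{\{d(k)=q\}}\,x(k-d(k)),\qquad \gamma^{-2}=(P^{q+1})_{qq},$$
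$$V(\phi,i)=\mathbf 1_{\{p_{qi}=0\}}\phi(0)^2+\sum_{\theta=0}^q(P^{q-\theta})_{iq}\,\phi(-\theta)^2 .$$
If $p_{qi}>0$, then $(P^q)_{iq}\ge p_{iq}p_{qq}^{q-1}>0$. So the coefficient of $\phi(0)^2$ is always positive, and (i) holds.

After one step and averaging, the term of index $\theta\ge1$ in the sum becomes the term of index $\theta-1$. By the choice of $\gamma$, the term of index $0$ becomes that of index $q$. The term outside the sum vanishes after every step. Hence
$$\mathcal LV(\phi,i)=-\mathbf 1_{\{p_{qi}=0\}}\phi(0)^2,$$
which gives (ii) because $q$ is open. If $d(0)=q$, the right-hand side vanishes along the whole solution. So $\mathbb EV$ is constant and the system is not EMSS.

## V. CONCLUSIONS

We have determined the sets of modes to which the strict inequality of [1] can be confined, and the cost of recognizing them. The characterization concerns the class of all maps $f$, or equivalently the smooth maps of linear growth. For globally Lipschitz maps we have only the sufficient condition of Theorem 3, and an exact criterion remains open. Our stability proofs use compactness and give no explicit decay rate.

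## APPENDIX

### A. Preliminary results

The first lemma extracts a lossless limit from a system that is not EMSS. It starts from the finite-step criterion, as in [8].

**Lemma 1.** *Let (i) and (ii) hold, suppose that $\Sigma$ is not EMSS, and let $T>\Delta$. There are a mode $i_0$ and a sequence of initial histories $\phi$, with $V(\phi,i_0)>0$, along which the finite limits*
$$u(w)=\lim\frac{\|x(k)\|^2}{V(\phi,i_0)},\qquad v(w)=\lim\frac{V(x_k,i_k)}{V(\phi,i_0)}$$
*exist for every walk $w=i_0\dots i_k$ with $k\le T$. Here $x$ is the solution driven by $w$. For $k\ge\Delta$, put*
$$S(w)=\{\theta\in\{0,\dots,\Delta\}:u(i_0\dots i_{k-\theta})>0\}.$$
*Then, with $j$ ranging over the successors of $i_k$:*

- *$a_1)$ if $k<T$, then $v(w)=\sum_jp_{i_kj}v(wj)$, and $u(wj)$ does not depend on $j$;*
- *$a_2)$ if $k<T$ and $i_k\in A$, then $u(w)=0$;*
- *$a_3)$ if $k\ge\Delta$, then $v(w)=0$ when $S(w)=\emptyset$, and $v(w)>0$ when $S(w)$ meets $\{0,\dots,h\}$;*
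- *$a_4)$ if $\Delta\le k<T$ and $u(wj)>0$, then $S(w)$ meets $R(i_k)$;*
- *$a_5)$ some walk of length $\Delta$ has $v(w)>0$.*

*Proof.* By (ii), $V(x_k,d(k))$ is a supermartingale. Suppose that $\mathbb EV(x_T,d(T))\le\beta V(\phi,i)$ for some $\beta\in(0,1)$ and all initial data. The Markov property would give
$$\alpha_1\mathbb E\|x(k)\|^2\le\alpha_2\beta^{\lfloor k/T\rfloor}\|\phi\|_\infty^2,$$
so $\Sigma$ would be EMSS. Since $D$ is finite, there are therefore $i_0$ and a sequence of histories with $V(\phi,i_0)>0$ and $\mathbb EV(x_T,d(T))/V(\phi,i_0)\to1$.

Each walk has probability at least $p^T$. Hence the ratios in the statement are bounded, and they converge along a subsequence. Moreover,
$$\sum_{k<T}\mathbb E[-\mathcal LV(x_k,d(k))]=o(V(\phi,i_0)).$$
Since $-\mathcal LV\ge0$, we get $\mathcal LV(x_k,i_k)=o(V(\phi,i_0))$ on every walk of length $k<T$. This gives $a_1)$ and $a_2)$, because $x(k+1)$ does not depend on $j$. Property $a_3)$ follows from (i). Property $a_5)$ follows from $a_1)$ and $v(i_0)=1$.

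For $a_4)$, take $\psi\in\mathcal C$, and obtain $\tilde\psi$ by setting to zero its entries with ages outside $R(i)$. Then $F(\psi,i)(0)=F(\tilde\psi,i)(0)$, so
$$\alpha_1\|F(\psi,i)(0)\|^2\le\sum_jp_{ij}V(F(\tilde\psi,i),j)\le V(\tilde\psi,i)\le\alpha_2\max_{\theta\in R(i)}\|\psi(-\theta)\|^2.$$
Apply this to $(x_k,i_k)$ and pass to the limit. ∎

**Lemma 2.** *If $W\neq\emptyset$, there exist $f$ and $V$ as in the second assertion of Theorem 1.*

*Proof.* We encode the plays of a winning strategy as points of the plane. Large points carry the energy, and small points let $f$ recognize the mode.

*Step 1: the tree of plays.* Fix $(S_*,i_*)\in W$. At each position of $W$, fix a move with which System can keep the play in $W$.

We define *live* words over $D$, and sets $S(w)$, recursively. The empty word $\varepsilon$ is live, with $S(\varepsilon)=S_*$. A word $wj$ is live if $w$ is live, $(S(w),j)\in W$, and $j$ is a successor of the last letter of $w$. For $w=\varepsilon$, the last requirement is replaced by $j=i_*$. The set $S(wj)$ is the result of the move fixed at $(S(w),j)$. The rules of the game give three facts.

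- $b_1)$ Every live word $w$ has a live one-letter extension. In particular $S(w)\ne\emptyset$.
- $b_2)$ If $w\neq\varepsilon$ is live and $S(w)$ meets $\{0,\dots,h\}$, then $wj$ is live for every successor $j$ of its last letter.
- $b_3)$ If $wj$ is live and $0\in S(wj)$, then $j$ is open and $S(w)$ meets $R(j)$.

For a live word $w$ with last letter $i$, let $\kappa(w)=\sum_{j:\,wj\text{ live}}p_{ij}\in[p,1]$. Set $\mu(\varepsilon)=1$ and $\mu(wj)=\mu(w)/\kappa(wj)$.

The live words form a tree. Attach a chain of $\Delta$ artificial ancestors above $\varepsilon$, each with $\mu=1$. Write $w[\theta]$ for the $\theta$-th ancestor of $w$, with $w[0]=w$. *Mark* a live word $w$ if $0\in S(w)$, and mark $\varepsilon[\theta]$ if $\theta\in S_*$. For live $w$ and $0\le\theta\le\Delta$,
$$w[\theta]\text{ is marked}\iff\theta\in S(w),\qquad p^\Delta\mu(w)\le\mu(w[\theta])\le\mu(w). \tag{2}$$

*Step 2: the map.* For $N\ge1$, let $\mathcal T_N$ consist of the artificial ancestors and the live words with at most $N$ letters. To the countably many pairs $(N,w)$ with $w\in\mathcal T_N$, assign pairwise disjoint open sectors of $\mathbb R^2\setminus\{0\}$ with vertex $0$. In each sector choose a point $z_{N,w}$ with
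$$\|z_{N,w}\|^2=\begin{cases}N^4\mu(w),&w\text{ marked},\\ N^2,&\text{otherwise.}\end{cases}$$
Let $U_{N,w}$ be an open disc inside the sector, with centre $z_{N,w}$ and radius at most $\|z_{N,w}\|/2$. Let $\chi_{N,w}:\mathbb R^2\to[0,1]$ be smooth, supported in this disc, and equal to 1 at its centre. Define
$$f(y_0,\dots,y_r)=\sum_{N\ge1}\ \sum_{wj}\chi_{N,w}(y_0)\prod_{l=1}^r\chi_{N,w[j^l]}(y_l)\;z_{N,wj}, \tag{3}$$
where $wj$ ranges over the nonempty live words in $\mathcal T_N$.

A nonzero term requires $\|y_0\|\ge N/2$. So the sum is locally finite, $f$ is $C^\infty$, and $f(0)=0$. At most one term is nonzero, because $y_0$ determines $(N,w)$ and then $y_l$ determines $j^l$.

If the word $wj$ of this term is unmarked, then $\|f\|\le2\|y_0\|$. If it is marked, then by $b_3)$ some $y_l$, $0\le l\le r$, lies in the disc of a marked $w[\theta]$. By (2), $\|f\|^2\le4p^{-\Delta-1}\|y_l\|^2$. Thus $f$ has linear growth.

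*Step 3: arbitrary solutions.* Take any initial data $(\phi,i)$. Below, $K$ denotes constants depending only on $p$ and $\Delta$. By linear growth, $\|x(k)\|^2\le K\|\phi\|_\infty^2$ for $k\le\Delta$. For $k\ge0$, formula (3) and the disjointness of the sectors give two facts.

- If $x(k)$ lies in no disc, all later samples are zero.
- If $x(k+1)\in U_{N,w}$, then $w$ is a nonempty live word and $x(k)\in U_{N,w[1]}$.

Condition on $d(0),\dots,d(\Delta)$. If $x(\Delta)$ lies in no disc, put $N=0$ and $Y_k=0$. Estimates (4)–(6) below are then immediate.

Otherwise $x(\Delta-\theta)\in U_{N,w[\theta]}$ for $0\le\theta\le\Delta$, for some $N$ and some live $w$. For $k\ge\Delta$, put $w_k=w\,d(\Delta)\cdots d(k-1)$. We claim that, for $k>\Delta$, the sample $x(k)$ lies on the segment $[0,z_{N,w_k}]$ if $w_k\in\mathcal T_N$, and is zero otherwise.

Indeed, let $k\ge\Delta$ and $x(k+1)\neq0$. Then $x(k)$ lies in a disc, which by induction is $U_{N,w_k}$. The preceding $\Delta$ samples lie in the discs of the ancestors of $w_k$. So the nonzero term of (3) has $j=d(k)$, which proves the claim.

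For $k\ge\Delta$, define
$$Y_k=\begin{cases}N^4\mu(w_k),&w_{k+1}\text{ live},\\0,&\text{otherwise.}\end{cases}$$
This is a martingale for the filtration generated by $d(0),\dots,d(k)$, because $\mu(w_{k+1})\kappa(w_{k+1})=\mu(w_k)$. By $b_1)$ and (2), we have $N^4\mu(w)\le4p^{-\Delta}\|x_\Delta\|_\infty^2$. Hence
$$\max\{N^4,Y_\Delta\}\le K\|\phi\|_\infty^2. \tag{4}$$

Let $t>\Delta$, and suppose that $w_t\in\mathcal T_N$ is marked. By $b_3)$, the mode $d(t-1)$ is open, so $d(t)\notin A$. By $b_2)$, the words $w_{t+1},\dots,w_{t+h+1}$ are live, so $\|x(t)\|^2\le Y_k$ for $t\le k\le t+h$. There are at most $N$ other nonzero samples after time $\Delta$, each of squared norm at most $N^2$.

Put $g(\psi)=\max_{0\le\theta\le h}\|\psi(-\theta)\|^2$. We have shown that, almost surely and for all $k\ge0$,
$$g(x_k)\le K\|\phi\|_\infty^2+N^2+Y_{\max(k,\Delta)}, \tag{5}$$
$$\sum_{t\ge0}\mathbf 1_A(d(t))\|x(t)\|^2\le K\|\phi\|_\infty^2+N^3. \tag{6}$$

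*Step 4: the functional.* We use the Snell envelope (see [12]). Let $V_0(\phi,i)=g(\phi)$ and
$$V_{m+1}(\phi,i)=\max\Big\{g(\phi),\ \mathbf 1_A(i)\|\phi(0)\|^2+\sum_jp_{ij}V_m(F(\phi,i),j)\Big\}.$$
By backward induction, $V_m(\phi,i)$ is the maximum, over stopping times $\tau\le m$, of
$$\mathbb E\Big[g(x_\tau)+\sum_{t<\tau}\mathbf 1_A(d(t))\|x(t)\|^2\Big].$$
By (4)–(6) and optional stopping, $V_m(\phi,i)\le K\|\phi\|_\infty^2$ for all $m$. The increasing limit $V$ therefore satisfies (i) and (ii), with $\alpha_1=\alpha_3=1$.

On a bounded set of histories, (4) bounds $N$, so all solutions vanish after a common time. There $V=V_m$ for some $m$. Hence $V$ is locally Lipschitz.

*Step 5: failure of stability.* Fix $N$, and take $d(0)=i_*$ and $\phi(-\theta)=z_{N,\varepsilon[\theta]}$. Then $\|\phi\|_\infty^2=N^4$. Now put $w_k=d(0)\cdots d(k-1)$. By (3), $x(k)=z_{N,w_k}$ whenever $w_k\in\mathcal T_N$.

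Define $Y_k$ as above, for all $k\ge0$. It is a martingale with $Y_0=N^4$. By $b_1)$ and (2), $\|x_N\|_\infty^2\ge p^\Delta Y_N$. So
$$\mathbb E\|x_N\|_\infty^2\ge p^\Delta\|\phi\|_\infty^2.$$
If $\Sigma$ were EMSS, the left side would be at most $(\Delta+1)M\zeta^{N-\Delta}\|\phi\|_\infty^2$ for $N\ge\Delta$. This is impossible for large $N$. ∎

For the next lemma, let $h\le1$. Put $c(S)=\emptyset$ if $h=0$ or $0\notin S$. Otherwise let $c(S)$ be the largest interval $\{0,\dots,l\}$ contained in $S$. The *forgetful game* is the evasion game in which a write leads to $\{0\}\cup\sigma c(S)$. Denote its sets by $\widehat W_m$ and $\widehat W$.

**Lemma 3.** *For $h\le1$, we have $W\ne\emptyset$ if and only if $\widehat W$ contains a position whose set is an interval. For $h=0$, this interval can be taken to be a singleton.*

*Proof.* The forgotten elements exceed $h$ after the shift, so they never affect who chooses the mode. Keeping them removes no move. Hence $\widehat W\subset W$.

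For the converse, we prove the following by induction on $m$:

> If $(S,i)\in W_m$, then $(I,i)\in\widehat W_m$, where $I$ is either $c(S)$ or a singleton in $O=S\setminus c(S)$.

This suffices, because both sequences of sets stabilize. The case $m=0$ is clear.

Let the move $S'$ witness $(S,i)\in W_{m+1}$. Every element of $\sigma O$ exceeds $h$. So if $(\{\theta+1\},j)\in\widehat W_m$ for some $\theta\in O$ and some successor $j$, then $(\{\theta\},i)\in\widehat W_{m+1}$, and we are done.

Assume that this does not occur, and put $S''=S'\setminus\sigma O$. The same player chooses the mode after $S'$ and after $S''$. Let $j$ be a successor with $(S',j)\in W_m$, and let $I$ be given by the induction hypothesis.

- After a write, $I$ must equal $S''=\{0\}\cup\sigma c(S)$.
- After a wait, $I$ is a singleton in $S''=\sigma c(S)$. Since $0\notin S''$, a strategy from $I$ can be copied from $S''$, and the two plays coincide after the first write.

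In both cases $(S'',j)\in\widehat W_m$.

If $c(S)\neq\emptyset$, then $S''$ is a legal forgetful move from $c(S)$, since $0\in R(i)$. If $c(S)=\emptyset$, the move was a write and $S''=\{0\}$. This is a legal forgetful move from $\{\theta\}$ for any $\theta\in S\cap R(i)$. The induction is complete. ∎

The last lemma recasts alternating computation in a convenient form. A *queue game* has a finite alphabet with an initial symbol $c_*$. Each symbol has a nonempty family of *menus*. A menu is a nonempty set of *rules* $(m,b,c)$, where $b,c$ are symbols and $m\ge1$ is written in unary.

The play starts with $c_0=c_*$. In round $k\ge1$, Opponent chooses a menu of $c_{k-1}$. Player must choose in it a rule $(m,b,c)$ with $c_{k-m}=b$, and then $c_k=c$. Player wins if the play never stops. This is a finite safety game, so one of the two players has a winning strategy.

**Lemma 4.** *Deciding the winner of a queue game is EXPTIME-hard. This holds even if every symbol $a$ has the reset menu $\{(1,a,c_*)\}$, and every rule offered in round $k$ of a play has $m\le k$.*

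*Proof.* By [13], every language in EXPTIME is accepted by an alternating Turing machine that uses polynomial space $\ell$. We may assume that all computations halt and that there are two transition functions. We may also assume that the tape is circular and the head always moves right. For this, replace a left move by $\ell-1$ right moves, counted in the control state.

The symbols are the pairs (state, letter), together with symbols $a_0=c_*,a_1,\dots,a_{\ell-1}$ that carry the letters of the initial tape. The symbol $a_{\ell-1}$ also carries the initial state. Besides the reset menus, there are the following.

- For $k<\ell-1$, the symbol $a_k$ has the menu $\{(1,a_k,a_{k+1})\}$.
- For a symbol carrying a nonhalting state $q$, each transition function gives a set of rules $(\ell,b,c)$. Here $b$ is any symbol, and $c$ is the value of the function at $q$ and the letter of $b$. The two sets are separate menus if $q$ is universal, and are merged if $q$ is existential.
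- A symbol $a$ carrying a rejecting state has a menu $\{(1,b,c_*)\}$ with some $b\neq a$.

After initialization, the symbol produced $\ell$ rounds earlier carries the scanned letter, so plays simulate computations. A reset restarts the simulation. Hence Player wins exactly when the machine accepts. ∎

### B. Proof of Theorem 1

If $W\ne\emptyset$, apply Lemma 2. Conversely, suppose that (i) and (ii) hold for a system that is not EMSS. Apply Lemma 1 with any $T>\Delta$. We claim that, for a walk $w$ of length $k$,
$$v(w)>0,\quad\Delta\le k\le T-1-m\quad\Longrightarrow\quad(S(w),i_k)\in W_m.$$
For $m=0$, this is $a_3)$.

Assume the claim for $m$, and let $v(w)>0$ with $\Delta\le k\le T-2-m$. By $a_1)$, the set $S'=S(wj)$ does not depend on $j$. It equals $\sigma S(w)$ or $\sigma S(w)\cup\{0\}$. In the second case, $i_k$ is open by $a_2)$, and $S(w)$ meets $R(i_k)$ by $a_4)$. So $S'$ is a legal move.

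By $a_1)$, we have $v(wj)>0$ for some successor $j$. By $a_3)$, this holds for all successors if $S'$ meets $\{0,\dots,h\}$. The induction hypothesis now gives $(S(w),i_k)\in W_{m+1}$.

By $a_5)$, it follows that $W_{T-1-\Delta}\neq\emptyset$. Since $T$ is arbitrary, $W\ne\emptyset$. ∎

### C. Proof of Theorem 2

The closed modes are those within distance $\nu$ of $A$.

Suppose that some $q\ge2h+1$ is open. Starting from $(\{q\},q)$, System writes and then waits $q$ times. Network chooses the first $h+1$ new modes, ending within distance $\nu(h+1)$ of $q$. System chooses the next $q-h\ge h+1$ modes, and can end at $q$. The written sample then has age $q$, so System can write again and repeat. Thus $W\neq\emptyset$.

Now suppose that all open modes are at most $2h$. Let Network always move from $i$ to $\min(i+\nu,\Delta)$. Consider consecutive writes, at times $t<t'$ and in modes $q,q'\le2h$. At time $t'$, the least element of $S$ is $t'-t-1$. Legality of the write therefore gives $t'-t-1\le q'\le2h$.

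If $t'\le t+h+1$, Network has chosen all modes since time $t$, so $q'>q$. Otherwise the mode at time $t+h+1$ is $\min(q+\nu(h+1),\Delta)$, and at most $h$ steps remain until $t'$. Hence
$$q'\ge\min(q+\nu,\ \Delta-\nu h)>q,$$
where we used $\Delta-\nu h>2h$. The modes of successive writes thus increase strictly. There are only finitely many writes, so $W=\emptyset$.

Theorem 1 gives the criterion. The stated cardinality is the least number of intervals of $2\nu+1$ integers needed to cover $\Delta-2h$ consecutive integers. ∎

### D. Proof of Theorem 3

Suppose that $\Sigma$ is not EMSS, and apply Lemma 1 with $T=4\Delta+1$. Call a vector *negligible* if its squared norm is $o(V(\phi,i_0))$ along the sequence of histories.

The chain is irreducible, has at most $\Delta+1$ modes, and satisfies $p_{\Delta\Delta}>0$. So from every mode there is a walk of length exactly $\Delta$ to the mode $\Delta$.

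Any walk of length $t\le3\Delta-1$ can therefore be extended so that $i_{t+\Delta}=i_{t+\Delta+1}=\Delta$. By $a_2)$, both $x(t+\Delta)$ and
$$x(t+\Delta+1)=f(x(t+\Delta),x(t))$$
are negligible on the extension. By the hypothesis on $f$, the vector $f(0,x(t))$ is negligible. This vector depends only on the original walk.

On a walk $w$ of length $k$, we have
$$\|x(k+1)\|\le\Lambda\|x(k)\|+\|f(0,x(k-i_k))\|.$$
Hence, for $\Delta\le k\le3\Delta-1$, the equality $u(w)=0$ implies $u(wj)=0$.

So if $\Delta\le k\le2\Delta$ and $u(w)=0$, every extension of $w$ by $\Delta$ steps has $S=\emptyset$. Then $v(w)=0$ by $a_3)$ and $a_1)$. Together with $a_3)$, this shows that $u(w)>0$ if and only if $v(w)>0$, for lengths between $\Delta$ and $2\Delta$.

Now let $v(w)>0$ with $\Delta\le k<2\Delta$. Some $v(wj)$ is positive, and hence so is $u(wj)$. Since $u(wj)$ does not depend on $j$, both $u$ and $v$ are positive on every one-step extension of $w$.

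Starting from the walk in $a_5)$, we get $u>0$ on all its extensions of length $2\Delta$. One of them ends in the mode $\Delta$, contradicting $a_2)$. ∎

### E. Proof of Theorem 4

By Theorem 1, the task is to decide whether $W=\emptyset$.

*Parts a) and b).* Forgetful moves send intervals to intervals, possibly empty. By Lemma 3, for $h\le1$ it suffices to solve a safety game with $O(\Delta^2|D|)$ positions. This proves b).

Let $h=0$. In the forgetful game, a write in mode $i$ leads to $(\{0\},j)$, where Network chooses $j$. System then chooses all modes until its next write. After $\theta$ waits, that write is legal in an open mode $i'$ exactly when $\theta\in R(i')$. So a set $Z$ as in a) gives System a winning strategy.

Conversely, suppose that $\widehat W$ contains a singleton position. Let $Z$ be the set of open modes all of whose successors $j$ satisfy $(\{0\},j)\in\widehat W$. A winning strategy must keep writing, and can write only in modes of $Z$. Hence $Z$ is nonempty and has the property in a).

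*Part c).* There are $2^{\Delta+1}|D|$ positions, so the problem is in EXPTIME. For hardness, fix $h\ge2$ and take a queue game as in Lemma 4.

*The digraph.* Number the occurrences of rules in menus by $\rho=1,\dots,L$. Rule $\rho$ is $(m_\rho,b_\rho,c_\rho)$ and belongs to a menu of the symbol $a_\rho$. Identify the symbols with the first positive multiples of $h+1$, and let $Q$ be the largest. Put
$$G=2(Q+h)+2,\qquad H=(2L+1)G.$$
Each mode has a *phase* modulo $H$, which increases by one along every edge. The digraph is made of the following disjoint paths.

- Each menu of a symbol $a$ has a path with phases $a+1,\dots,Q+h+1$. Its last mode leads to the first mode of the path of each rule in the menu.
- Each rule $\rho$ has a path with phases $Q+h+2,\dots,G\rho+h$. Its modes of phases $G\rho$ and $G\rho+h$ are its first and second *gates*.
- The second gate leads to two paths, each with phases $G\rho+h+1,\dots,H+c_\rho$. Their last modes are the first and second *recorders* of $\rho$. Both lead to the first mode of every menu of $c_\rho$.

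Delete the modes that cannot be reached from the menus of $c_*$, and make all successors of a mode equally likely. Because of the reset menus, the chain is irreducible.

Call a mode *plain* if it is neither a gate nor a recorder. Let $A$ be the set of successors of plain modes. No mode has both a plain and a nonplain predecessor. Hence the open modes are exactly the gates and the recorders. Since $h\ge2$, no edge joins two open modes.

*The delays.* Give the two gates and the two recorders of $\rho$ the delays $\lambda_1-1,\dots,\lambda_4-1$, in this order, where
$$\lambda_1=G\rho-a_\rho,\qquad\lambda_2=(m_\rho-1)H+G\rho+h-b_\rho,$$
$$\lambda_3=H+c_\rho-G\rho,\qquad\lambda_4=H+c_\rho-G\rho-h.$$
These numbers exceed 1, and we check that they are all distinct. Each is within $Q+h<G/2$ of a multiple of $G$. Modulo $H$, that multiple is $G\rho$ for a gate and $-G\rho$ for a recorder, and these $2L$ residues are distinct. Clearly $\lambda_3\ne\lambda_4$. If $m_\rho>1$, then $\lambda_2>\lambda_1$. If $m_\rho=1$, then $\lambda_2-\lambda_1\equiv h\not\equiv0\pmod{h+1}$.

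Give the plain modes the smallest unused delays, and let $\Delta$ be the largest delay. This is an instance with $r=1$, computable in polynomial time.

*Meaning of the moves.* Count time so that it is congruent to the phase. Apart from the effect of the initial set, an open mode with delay $\lambda-1$ can write at time $t$ exactly when a write occurred at time $t-\lambda$. Age 0 is of no use, because open modes are never adjacent.

Say that the symbol $c$ is *recorded in round $k$* if a write occurs at time $kH+c$. Only recorders can write at such times. Suppose that rule $\rho$ is traversed in round $k$, with its first gate at time $(k-1)H+G\rho$. The choice of delays gives the following.

- The first gate can write exactly when $a_\rho$ was recorded in round $k-1$.
- The second gate can write exactly when $b_\rho$ was recorded in round $k-m_\rho$.
- Each recorder can write exactly when the corresponding gate wrote.

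Network chooses the successor at time $t$ when a write occurred in $[t-h,t]$. So Network chooses the menu after a recorder writes, and chooses the recorder if either gate wrote. System chooses the rule.

*Correctness.* Suppose that Player wins the queue game. System starts with $S=\{0\}$ at the first mode of a menu of $c_*$, as if $c_*$ had just been recorded in round 0. It chooses rules as Player does, and writes in every open mode. All these writes are legal, so $W\ne\emptyset$.

Suppose instead that Opponent wins. From any position, let Network play as follows.

- If exactly one gate of a rule wrote, it chooses the recorder of the other gate.
- At the first write by a recorder, it chooses the reset menu. Call the resulting round 0.
- From round 1 on, it chooses menus by Opponent's winning strategy.

Its other choices are arbitrary.

Assume that System writes infinitely often. Once the initial set has expired, gates read only writes of recorders. So recorders write infinitely often.

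From round 0 on, a symbol can be recorded only if both gates wrote, and hence only if a symbol was recorded in the previous round. Therefore a symbol $c_k$ is recorded in every round $k\ge0$, with $c_0=c_*$, and Network chooses every menu. Since every second gate wrote, the rule of each round $k\ge1$ satisfies $c_{k-m_\rho}=b_\rho$. Here $k-m_\rho\ge0$ by Lemma 4. This is an infinite play against Opponent's winning strategy, a contradiction. Hence $W=\emptyset$.

Thus $(h,A)$ is valid exactly when Opponent wins. Since EXPTIME is closed under complement, c) follows from Lemma 4. ∎
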